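\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts}
\usepackage{amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\ld}[1]{#1^{\prime}_{-}}
\newcommand{\ph}{\varphi}

\title{A Short Proof of Ivanov's Characterization\\ of Pseudoconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivanov proved that a lower semicontinuous function on an interval is pseudoconvex with respect to the lower Dini derivative exactly when it first decreases strictly, then stays constant, then increases strictly, and is stationary only at its global minimizers. Some of the three phases may be absent. We give a short proof of this theorem for an arbitrary interval. It rests on two open sets: the points with a smaller value somewhere to their left, and the points with a smaller value somewhere to their right. These turn out to be the increasing and the decreasing phase. The only tools are the Weierstrass theorem and the connectedness of an interval.
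\end{abstract}

\section{Introduction}

Pseudoconvexity goes back to Tuy \cite{tuy64} and Mangasarian \cite{man65}. Whether a function has this property is decided by its restrictions to lines, so the basic problem is to describe the pseudoconvex functions of one variable. For lower semicontinuous functions and the lower Dini derivative, this was done by Ivanov \cite[Theorem 1]{iva18}.

Ivanov's proof obtains local monotonicity from an auxiliary function, extends it to a maximal interval, and examines several cases at the endpoint of that interval. A further argument with a minimizing sequence is needed when the infimum is not attained. Another route passes through quasiconvexity. Diewert \cite{die81} showed that radially lower semicontinuous pseudoconvex functions are semistrictly quasiconvex, and Martos \cite[Theorem 3.21]{mar75} described semistrictly quasiconvex functions on a segment. Crespi, Hamel and Schrage \cite[Propositions 4.13 and 4.14]{chs14} carry out this route on compact segments; see also \cite[Section 5]{crs14}. It takes a mean value theorem and three further steps: semistrict quasiconvexity, quasiconvexity, and the shape of the graph. Noncompact intervals then remain to be treated.

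In this paper, we define the increasing and the decreasing part of the domain in advance, as two open sets. One application of the Weierstrass theorem shows that the function is strictly increasing on intervals in the first set and strictly decreasing on intervals in the second. Hence the sets cannot overlap, and the theorem follows. No mean value theorem, auxiliary function, continuation argument or minimizing sequence is needed, and all types of intervals are treated together. Diewert's result becomes a consequence.

The ingredients have precedents. Our two sets are the shadow sets of Riesz's rising sun lemma \cite{rie32}, formed for $-\ph$ with light from either side; the lemma itself is not used. Testing a one-sided derivative at a minimizer over a compact interval is the device behind Diewert's mean value theorem and the first step of \cite[Lemma 1]{iva18}. The openness of the set where quasiconvexity fails is used by Fechner \cite[Theorem 1]{fec24}. Our contribution is to combine these ideas into a direct proof.

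\section{Proof of the complete characterization}

Let $X\subseteq\R^n$ be convex and $f:X\to\R$. For $x,y\in X$, the lower Dini derivative of $f$ at $x$ in the direction $u=y-x$ is
\[
\ld f(x,u)=\liminf_{h\to 0^+}\frac{f(x+hu)-f(x)}{h}\in[-\infty,+\infty].
\]
It is positively homogeneous in $u$. If it is negative, then $f(x+hu)<f(x)$ for some arbitrarily small $h>0$.

\begin{definition}
The function $f$ is \emph{pseudoconvex} if $\ld f(x,y-x)<0$ whenever $x,y\in X$ and $f(y)<f(x)$. It is \emph{strictly pseudoconvex} if the same inequality holds whenever $y\ne x$ and $f(y)\le f(x)$. A point $x\in X$ is \emph{stationary} if $\ld f(x,y-x)\ge0$ for all $y\in X$.
\end{definition}

Throughout this section, $I\subseteq\R$ is an interval and $\ph:I\to\R$ is lower semicontinuous. The interval may be unbounded and may or may not contain its endpoints. We assume that it has more than one point, since otherwise all the statements are trivial. Let $\hat I$ be the set of global minimizers of $\ph$, and put
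\begin{align*}
U&=\{t\in I\mid \ph(s)<\ph(t)\text{ for some } s\in I,\ s<t\},\\
D&=\{t\in I\mid \ph(s)<\ph(t)\text{ for some } s\in I,\ s>t\}.
\end{align*}
Clearly $I\setminus\hat I=U\cup D$. By lower semicontinuity, each set $\{t\in I\mid t>s,\ \ph(t)>\ph(s)\}$ is open in $I$, and hence so is their union $U$. Likewise $D$ is open in $I$. The words ``by symmetry'' refer to the reflection $t\mapsto -t$, which preserves pseudoconvexity and stationarity and exchanges $U$ and $D$.

\begin{lemma}\label{lem1}
If $\ph$ is pseudoconvex, then it is strictly increasing on every interval contained in $U$ and strictly decreasing on every interval contained in $D$.
\end{lemma}

\begin{proof}
Let $a<b$ and $[a,b]\subseteq U$. By the Weierstrass theorem, the lower semicontinuous function $\ph$ attains a minimum over $[a,b]$. Each $t\in(a,b]$ lies in $U$, so pseudoconvexity gives $\ld\ph(t,s-t)<0$ for some $s<t$. Hence $\ph$ takes a value below $\ph(t)$ in $(a,t)$. Thus $a$ is the only minimizer over $[a,b]$, and $\ph(a)<\ph(b)$. The claim for $D$ follows by symmetry.
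\end{proof}

\begin{lemma}\label{lem2}
If $\ph$ is pseudoconvex, then $D$, $\hat I$, $U$ are disjoint, possibly empty, intervals which cover $I$ in this order from left to right.
\end{lemma}

\begin{proof}
The set $U\cap D$ is open in $I$. If it were nonempty, it would contain a nondegenerate interval, on which $\ph$ would both increase and decrease strictly by Lemma \ref{lem1}. So $U\cap D=\emptyset$.

Let $t\in U$, and choose $s<t$ with $\ph(s)<\ph(t)$. Since $t\notin D$, every $r\in I$ with $r>t$ satisfies $\ph(r)\ge\ph(t)>\ph(s)$, and so $r\in U$. Thus $U$ is a final segment of $I$. By symmetry $D$ is an initial segment, and $\hat I$ is what remains between them.
\end{proof}

\begin{theorem}[Ivanov {\cite[Theorem 1]{iva18}}]\label{th1}
A lower semicontinuous function $\ph:I\to\R$ is pseudoconvex if and only if both of the following conditions hold.
\begin{enumerate}
\item[(i)] Either $\hat I=\emptyset$ and $\ph$ is strictly monotone on $I$, or $\hat I$ is a nonempty interval (possibly a single point) and $\ph$ is constant on $\hat I$, strictly decreasing on $I_-$ and strictly increasing on $I_+$, where
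\[
I_-=\{t\in I\mid t\le\hat t\ \ \forall\,\hat t\in\hat I\},\qquad
I_+=\{t\in I\mid t\ge\hat t\ \ \forall\,\hat t\in\hat I\}.
\]
\item[(ii)] No point of $I\setminus\hat I$ is stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ph$ be pseudoconvex. If $x\notin\hat I$, then $\ph(y)<\ph(x)$ for some $y$, so $\ld\ph(x,y-x)<0$. This is (ii). By Lemmas \ref{lem1} and \ref{lem2}, $\ph$ decreases strictly on $D$ and increases strictly on $U$. If $\hat I=\emptyset$, the connected set $I$ is the disjoint union of the open sets $D$ and $U$, so it equals one of them. If $\hat I\ne\emptyset$, then $I_+$ consists of $U$ and the largest point of $\hat I$, if there is one. The value at that point is below every value on $U$, so $\ph$ increases strictly on $I_+$. By symmetry it decreases strictly on $I_-$. This is (i).

Conversely, assume (i) and (ii). It suffices to prove that
\begin{equation}\label{eq1}
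x\notin\hat I,\quad y\ne x,\quad \ph(y)\le\ph(x)\qquad\Longrightarrow\qquad\ld\ph(x,y-x)<0.
\end{equation}
By symmetry, let $y<x$. Then $\ph$ is not strictly decreasing on $I\cap(-\infty,x]$. Since $x\notin\hat I$, condition (i) forces $\ph$ to increase on $I\cap[x,+\infty)$. By (ii), $\ld\ph(x,z-x)<0$ for some $z\in I$, and therefore $z<x$. So $y-x$ is a positive multiple of $z-x$, and \eqref{eq1} follows by homogeneity.
\end{proof}

\section{Applications of the proof}

Two further known results now take a few lines each. The first is \cite[Theorem 2]{iva18}.

\begin{theorem}\label{th2}
A lower semicontinuous function $\ph$ on an interval is strictly pseudoconvex if and only if it satisfies conditions (i) and (ii) of Theorem \ref{th1} and has at most one global minimizer.
\end{theorem}

\begin{proof}
A strictly pseudoconvex function satisfies (i) and (ii) by Theorem \ref{th1}. It cannot have two global minimizers, because no derivative at a global minimizer is negative. Conversely, if $\hat I$ has at most one point, then $y\ne x$ and $\ph(y)\le\ph(x)$ imply $x\notin\hat I$, and \eqref{eq1} applies.
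\end{proof}

\begin{definition}
Let $X\subseteq\R^n$ be convex. For $f:X\to\R$ and $x,y\in X$, put $\ph_{x,y}(t)=f(x+t(y-x))$, $0\le t\le1$. The function $f$ is
\begin{enumerate}
\item[(i)] \emph{radially lower semicontinuous} if every $\ph_{x,y}$ is lower semicontinuous;
\item[(ii)] \emph{quasiconvex} if $\ph_{x,y}\le\max\{f(x),f(y)\}$ on $[0,1]$ for all $x,y\in X$;
\item[(iii)] \emph{semistrictly quasiconvex} if $\ph_{x,y}<f(x)$ on $(0,1)$ whenever $f(y)<f(x)$.
\end{enumerate}
\end{definition}

The second result is due to Diewert \cite{die81}; it is also \cite[Theorem 3]{iva18}.

\begin{theorem}\label{th3}
A radially lower semicontinuous pseudoconvex function $f$ on a convex set $X\subseteq\R^n$ is quasiconvex and semistrictly quasiconvex.
\end{theorem}

\begin{proof}
Fix $x,y\in X$ and let $\ph=\ph_{x,y}$. With $z_t=x+t(y-x)$ we have $\ld\ph(t,s-t)=\ld f(z_t,z_s-z_t)$, so $\ph$ is pseudoconvex on $[0,1]$. A point $t$ with $\ph(t)>\max\{\ph(0),\ph(1)\}$ would lie in $U\cap D$, which is empty by Lemma \ref{lem2}. Hence $f$ is quasiconvex.

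Now suppose that $\ph(1)<\ph(0)\le\ph(t)$ for some $t\in(0,1)$. Then $t\in D$, so $[0,t]\subseteq D$ by Lemma \ref{lem2}. Lemma \ref{lem1} gives $\ph(t)<\ph(0)$, a contradiction. Hence $f$ is semistrictly quasiconvex.
\end{proof}

\end{document}
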